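\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Two-Sided Consistency of Network Cross-Validation in Sparse Degree Corrected Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network cross-validation (NCV) method of Chen and Lei is widely used to choose the number of communities in a network. Its theory excludes under selection in stochastic block models, and leaves open both over selection and the degree corrected model. We show that the original degree corrected NCV, with no penalty and any fixed number of folds, selects exactly the right number of communities with probability tending to one. The algorithm needs no change if the expected degree grows as any power of the network size. Logarithmic degree suffices if there are at least two communities and the $k$-median step is locally optimal, or if very small clusters are merged. The same validation losses consistently decide whether degree correction is needed. The proof rests on an anti-concentration bound for the noise singular vectors of a sparse adjacency matrix.
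\end{abstract}

\section{Introduction}\label{sec:intro}

Block models describe a network through a small number of hidden communities. In the stochastic block model (SBM) of \citet{Holland83}, the chance of an edge depends only on the communities of its two ends. The degree corrected block model (DCBM) of \citet{KN11} also gives each node its own level of activity. Most fitting methods take the number of communities $K$ as an input. Consistent estimators of $K$ have been built from likelihoods, eigenvalues and goodness-of-fit statistics \citep{WB17,MSZ21,LL22,JKLW23}. Cross-validation remains attractive because it needs neither a penalty nor a null distribution, but its theory is less complete.

\citet{CL18} introduced network cross-validation (NCV), which fits each candidate model on some rows of the adjacency matrix and validates it on the remaining diagonal block.\footnote{Theorem numbers for that paper refer to its preprint, arXiv:1411.1715.} Their main theorem bounds the validation loss in an SBM for candidates $\tilde K\le K$, and so excludes under selection. With spectral clustering their conclusion requires $d_n\gg\sqrt n$, where $n$ is the number of nodes and $d_n$ is the order of the expected degrees. They also proposed a degree corrected version of NCV, but did not analyze its choice of $K$.

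Later work has mostly kept this one-sided form. \citet{LLZ20} exclude under selection for edge cross-validation in the SBM when $d_n\gg\log n$. \citet{CSC25} treat the DCBM by subsampling, and \citet{WW26} treat it by data fission when $d_n\gg\sqrt n$. Both results concern under selection. The closest work to ours is \citet{YCY25}, who obtain two-sided consistency by adding a complexity penalty to the validation loss. For the DCBM they need $d_n\gg\sqrt n(\log n)^{1/4}$, a positive definite connectivity matrix, and a penalty in a window that depends on the sparsity.

In this paper we prove that degree corrected NCV, as Chen and Lei defined it, needs no penalty. Our main theorem covers all three ranges of the candidate. The excess validation loss has exact order $d_n$ at $\tilde K=K$, and is at least of order $d_n^2$ for $\tilde K<K$. For $\tilde K>K$ it is again at least of order $d_n^2$ when $d_n\ge n^{\epsilon}$ for some $\epsilon>0$, whatever clustering algorithm is used. When $d_n$ is only of order $\log n$, it still exceeds $d_n$ by a diverging factor, provided that no estimated cluster is very small. We verify this proviso for locally optimal $k$-median solutions when $K\ge2$. The resulting consistency theorem also applies to data from an SBM, which is a special DCBM.

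The protection against over selection comes from the estimate of node activity, which is a row norm of the matrix of leading singular vectors. A superfluous singular vector adds as much to the squared row norms as an informative one, and we show that finitely many block parameters cannot undo this distortion. The general principle that cross-validation can separate procedures with different convergence rates is due to \citet{Yang07}. The difficulty here is to control singular vectors at the edge of the noise spectrum. \citet{TL26} study the delocalization of superfluous eigenvectors in spectral embedding, and \citet{HHW25} prove Gaussian limits for edge eigenvectors of Erd\H os--R\'enyi graphs. Our matrix is rectangular, contains a symmetric block, and has unequal variances. Moreover, at logarithmic degree edge eigenvectors can be localized \citep{ADK23}. We therefore give a direct argument that assumes no delocalization and no gap between noise singular values.

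Section~\ref{sec:ncv} recalls the algorithm and states the main theorem. Section~\ref{sec:type} sharpens the bounds of Chen and Lei for the regular SBM fit and treats the choice of model type. Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\section{Network cross-validation for degree corrected block models}\label{sec:ncv}

Let $A$ be a symmetric $n\times n$ adjacency matrix with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
\[
P_{ij}=\psi_i\psi_jB_{g_ig_j}.
\]
Here $g\in\{1,\dots,K\}^n$ is the membership vector, $B$ is symmetric, and $\psi_i>0$ is the activity of node $i$. We define $P_{ii}$ by the same formula. The SBM is the case $\psi_i\equiv1$. The procedure in the next two subsections is that of \citet{CL18}.

\subsection{Splitting and estimation}

Partition the nodes at random into $V\ge2$ folds of equal size, up to rounding. Call one fold $\cN_2$ and its complement $\cN_1$. The fitting matrix $A^{(1)}$ consists of the rows of $A$ in $\cN_1$.

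For a candidate $\tilde K$, let $\hat U$ be the $n\times\tilde K$ matrix of leading right singular vectors of $A^{(1)}$, and put
\begin{equation}\label{eq:psi}
\hat\psi_i=\|\hat U_{i\cdot}\|.
\end{equation}
Spherical spectral clustering obtains labels $\hat g$ by applying $k$-median with $\tilde K$ centers to the unit vectors $\hat U_{i\cdot}/\hat\psi_i$. The objective is the sum of the distances from these vectors to their nearest centers. Each vector is assigned to a nearest center, and zero rows are labeled arbitrarily.

Let $C_k=\{i:\hat g_i=k\}$. For $k\ne l$ let $E_{kl}=(C_k\cap\cN_1)\times C_l$. Let $E_{kk}$ contain, once each, the pairs of distinct nodes in $C_k$ with at least one end in $\cN_1$. The fitted probabilities are
\begin{equation}\label{eq:fit}
\hat P_{ij}=\hat\psi_i\hat\psi_j\hat B_{\hat g_i\hat g_j},\qquad
\hat B_{kl}=\frac{\sum_{(i,j)\in E_{kl}}A_{ij}}{\sum_{(i,j)\in E_{kl}}\hat\psi_i\hat\psi_j},
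\end{equation}
with $\hat B_{kl}=0$ if the denominator vanishes.

\subsection{V-fold validation}

The loss on the held-out fold is $\sum_{i,j\in\cN_2,\,i\neq j}(A_{ij}-\hat P_{ij})^2$. Let $\hat L(A,\tilde K)$ be its sum over the $V$ choices of $\cN_2$, and let $L(A)$ be the same sum with $P$ in place of $\hat P$. Given a candidate set $\mathcal K$, NCV returns
\[
\hat K=\arg\min_{\tilde K\in\mathcal K}\hat L(A,\tilde K).
\]

\subsection{Theoretical properties}

We keep $K$, $\tilde K$ and $V$ fixed and let $n\to\infty$. The assumptions below involve positive constants $\pi_0,c_0,\psi_0$.
\begin{enumerate}
\item[(A1)] Every community has at least $\pi_0n$ nodes.
\item[(A2)] $B=\rho_nB_0$, where $B_0$ is a fixed nonsingular symmetric matrix with entries in $(0,1]$, and $c_0\log n/n\le\rho_n\le1-c_0$.
\item[(A3)] $\psi_0\le\psi_i\le1$ for all $i$.
\end{enumerate}
These are the conditions that Chen and Lei use for spectral clustering, together with an upper bound on $\rho_n$ that excludes deterministic edges. Write $d_n=n\rho_n$. The abbreviation w.h.p.\ means with probability tending to one, and $c,C$ denote positive constants that do not depend on $n$. All estimates in a fold are computed from its fitting matrix.

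\begin{definition}[Quality of a $k$-median solution]
A solution is \emph{approximate} if its objective is at most a fixed multiple of the minimum. It is \emph{swap-stable} if the objective cannot be lowered by moving one center to a data point.
\end{definition}

A global minimizer has both properties. So does the output of single-swap local search \citep{Arya04}. We first describe the clusters.

\begin{theorem}[Spherical spectral clustering]\label{thm:cluster}
Under (A1)--(A3), the following hold in each fold.
\begin{enumerate}
\item[(a)] If $\tilde K=K$, an approximate solution mislabels $O_P(n/d_n^2)$ nodes, up to a permutation of the labels.
\item[(b)] If $\tilde K>K\ge2$, then w.h.p.\ every cluster of a swap-stable solution has at least $cn/\sqrt{d_n}$ nodes.
\end{enumerate}
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\hat P$ be given by \eqref{eq:psi} and \eqref{eq:fit}.
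\begin{enumerate}
\item[(a)] If $\tilde K<K$, then for any labels $\hat g$, w.h.p.
\[\hat L(A,\tilde K)-L(A)\ge c\,d_n^2 .\]
\item[(b)] If $\tilde K=K$ and $\hat g$ comes from an approximate $k$-median solution, then w.h.p.
\[c\,d_n\le \hat L(A,K)-L(A)=O_P(d_n).\]
\item[(c)] If $\tilde K>K$ and $d_n\ge n^\epsilon$ for a fixed $\epsilon>0$, then for any labels $\hat g$, w.h.p.
\[\hat L(A,\tilde K)-L(A)\ge c\,d_n^2 .\]
\item[(d)] Let $\tilde K>K$, and let $s_n$ be a sequence with $s_n\rho_n\to\infty$. For any labels $\hat g$ whose nonempty clusters all have at least $s_n$ nodes w.h.p., we have w.h.p.
\[\hat L(A,\tilde K)-L(A)\ge c\,(s_n\rho_n)\,d_n .\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Selection consistency]\label{cor:main}
Assume (A1)--(A3). Let $\mathcal K$ be a fixed finite set containing $K$, and use approximate $k$-median solutions. Then
\[\lim_{n\to\infty}\PP(\hat K=K)=1\]
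under any one of the following conditions:
\begin{enumerate}
\item[(a)] $d_n\ge n^\epsilon$ for some fixed $\epsilon>0$;
\item[(b)] $K\ge2$ and the solutions are swap-stable;
\item[(c)] clusters with fewer than $n/\sqrt{\log n}$ nodes are merged into the largest cluster before \eqref{eq:fit} is computed.
\end{enumerate}
\end{corollary}

Case (a) follows from parts (a)--(c) of Theorem~\ref{thm:main}. In case (b), Theorem~\ref{thm:cluster}(b) allows us to apply part (d) with $s_n=cn/\sqrt{d_n}$. In case (c) we take $s_n=n/\sqrt{\log n}$, and note that w.h.p.\ nothing is merged at $\tilde K=K$, by Theorem~\ref{thm:cluster}(a).

\begin{remark}
In regular parametric problems, cross-validation with a fixed number of folds over selects with positive limiting probability \citep{Shao93}. There a slightly larger model has an error of the same order as the true model. Theorem~\ref{thm:main} shows that the fit \eqref{eq:fit} behaves differently, since one extra dimension changes the order of its error.
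\end{remark}

\section{Stochastic block models and the choice of model type}\label{sec:type}

\subsection{Validation loss of the regular fit}

The regular SBM fit is \eqref{eq:fit} with $\hat\psi_i\equiv1$. Denote its validation loss by $\hat L_{\rm sbm}(A,\tilde K)$. We measure the departure from an SBM by
\[
\Delta_n=\frac1n\sum_{i=1}^n(\psi_i-\bar\psi_{g_i})^2,
\]
where $\bar\psi_k$ is the mean activity in community $k$.

\begin{theorem}\label{thm:sbm}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] Let $\psi_i\equiv1$ and $\tilde K=K$. If $\hat g$ mislabels $O_P(\eta_nn)$ nodes, where $\eta_n\to0$, then
\[|\hat L_{\rm sbm}(A,K)-L(A)|=O_P(\rho_n+n^2\rho_n^2\eta_n).\]
Exact recovery corresponds to $\eta_n=0$.
\item[(b)] Let $d_n\Delta_n\to\infty$ and $\tilde K=K$. If $\hat g$ mislabels $O_P(n/d_n^2)$ nodes, then w.h.p.\ $\hat L_{\rm sbm}(A,K)-L(A)\ge cd_n^2\Delta_n$.
\item[(c)] If the empirical distribution of the $\psi_i$ converges to a law without atoms, then for any $\tilde K$ and any labels, w.h.p.\ $\hat L_{\rm sbm}(A,\tilde K)-L(A)\ge cd_n^2$.
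\end{enumerate}
\end{theorem}

Part (a) sharpens the bound $O_P(n\rho_n^{3/2}+n^2\rho_n\eta_n)$ in Theorem~2 of Chen and Lei. Its proof does not use the nonsingularity of $B_0$.

\subsection{Choosing the model type together with $K$}

First compute $\hat K$ as in Section~\ref{sec:ncv}. Then form the regular fit from the same labels. Report an SBM if $\hat L_{\rm sbm}(A,\hat K)\le\hat L(A,\hat K)$, and a DCBM otherwise. Comparing Theorem~\ref{thm:sbm}, for $\eta_n=d_n^{-2}$, with Theorem~\ref{thm:main}(b) gives the following result.

\begin{corollary}
Under the conditions of Corollary~\ref{cor:main}, this rule w.h.p.\ reports $(\mathrm{SBM},K)$ if $\psi_i\equiv1$, and $(\mathrm{DCBM},K)$ if $d_n\Delta_n\to\infty$. In the setting of Theorem~\ref{thm:sbm}(c), the rule of Chen and Lei, which minimizes the loss jointly over model types and candidates, also reports $(\mathrm{DCBM},K)$ w.h.p.
\end{corollary}

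\section{Discussion}\label{sec:disc}

\paragraph{Cases not covered}
When $K=1$ and $d_n=n^{o(1)}$, we prove consistency only with the merging step. A lower bound on cluster sizes prevents the algorithm from absorbing a localized singular vector into a tiny cluster, and our proof of that bound for $k$-median needs $K\ge2$. Also, our over selection bounds concern the degree corrected fit. They apply when the data follow an SBM, but they say nothing about minimizing $\hat L_{\rm sbm}$ over $\tilde K$.

\paragraph{Further extensions}
Like Chen and Lei, we use squared error and a fixed candidate set. Growing candidate sets would require a quantitative version of Lemma~\ref{lem:anti}. The negative log-likelihood loss would require control of fitted probabilities near zero.

\appendix
\section{Proofs}

\subsection{Preliminary results}

It suffices to treat one fold. Write $\rho=\rho_n$, $d=d_n$, $r=\tilde K$ and $n_2=|\cN_2|$, and call the nodes of $\cN_2$ test nodes. By Chebyshev's inequality, w.h.p.\ every community has at least $cn$ nodes in each of $\cN_1$ and $\cN_2$. We condition on such a split. The phrase ``w.h.p.\ $E$ implies $F$'' means $\PP(E\setminus F)\to0$.

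We use Theorem~5.2 of \citet{LR15}: if a graph has independent edges, $n\max_{ij}\E A_{ij}\le d$ and $d\ge c_0\log n$, then with probability at least $1-n^{-1}$,
\begin{equation}\label{eq:LR}
\|A-\E A\|\le C\sqrt d .
\end{equation}

Put $\cE=\sum_{i,j\in\cN_2,\,i\ne j}(\hat P_{ij}-P_{ij})^2$. The excess loss of the fold is $\cE-2\sum(A_{ij}-P_{ij})(\hat P_{ij}-P_{ij})$, summed over the same pairs. Given the fit, the second term has mean zero and variance at most $8\rho\cE$. Hence, for any fit,
\begin{equation}\label{eq:reduce}
\text{excess loss of the fold}=\cE+O_P(1)\sqrt{\rho\cE}.
\end{equation}
It is therefore enough to prove each bound for $\cE$.

Let $\psi'_j=\psi_j/(\sum_{i:g_i=g_j}\psi_i^2)^{1/2}\asymp n^{-1/2}$, and let $\Psi$ be the $n\times K$ matrix with rows $\psi_j'e_{g_j}$. Its columns are orthonormal, and $P=\Psi B'\Psi^T$ for a matrix $B'$ whose entries and singular values have order $d$. For $\Psi$ and for vectors in $\mathbb R^n$, the superscripts $(1)$ and $(2)$ denote restriction to $\cN_1$ and $\cN_2$. Write
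\[
Y=A^{(1)}/\sqrt d=\Theta\Psi^T+W,\qquad \Theta=\Psi^{(1)}B'/\sqrt d,\qquad W=(W_1,W_2),
\]
where $W_1$ and $W_2$ hold the columns in $\cN_1$ and $\cN_2$. The $K$ singular values of $\Theta$ have order $\sqrt d$. The matrix $W_1$ is symmetric and independent of $W_2$. The entries of $W_2$ are independent and centered, with variances of order $1/n$. By \eqref{eq:LR}, $\|W\|\le C$ w.h.p.

Let $\sigma_k$ be the $k$th largest singular value of $Y$, with left and right singular vectors $u_k$ and $v_k$. The next four lemmas are proved in Sections~\ref{sec:signal}--\ref{sec:anti}.

\begin{lemma}[Leading singular vectors]\label{lem:signal}
W.h.p.\ $\sigma_K\ge c\sqrt d$ and, for fixed $r>K$, $c\le\sigma_r\le\sigma_{K+1}\le C$. For some random orthogonal matrix $O$, the rows $x_j$ of $(v_1,\dots,v_K)O$ satisfy the following for each fixed $\varepsilon>0$.
\begin{enumerate}
\item[(a)] $\sum_j\|x_j-\psi_j'e_{g_j}\|^2=O_P(1/d)$, and $\|x_j/\psi_j'-e_{g_j}\|\le\varepsilon$ for all but $O_P(n/d^2)$ nodes.
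\item[(b)] W.h.p.\ no interval of length $\varepsilon/\sqrt d$ contains $\|x_j\|/\psi'_j$ for more than $C\varepsilon n$ test nodes. If $K\ge2$, the same is true of $x_{j2}/\|x_j\|$ for the test nodes with $g_j=1$ and $x_j\neq0$. The constant $C$ does not depend on $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Mass on the test nodes]\label{lem:mass}
For some constant $c_1>0$, w.h.p.\ $\|v_{K+1}^{(2)}\|\ge c_1$.
\end{lemma}

We measure how spread out a vector is by
\[
\phi_\tau(x)=\Big(\sum_i\min(x_i^2,\tau)\Big)^{1/2}.
\]
This is nondecreasing in $\tau$ and $1$-Lipschitz in $x$.

\begin{lemma}[Spreading]\label{lem:spread}
Let $r>K$.
\begin{enumerate}
\item[(a)] For each $\gamma>0$ there is $\delta>0$ such that w.h.p., for all $K<k\le r$, $\phi_\rho(v_k^{(2)})\ge\gamma$ implies $\phi_{1/n}(u_k)\ge\delta$.
\item[(b)] If $d\ge n^\epsilon$, then w.h.p.\ $\phi_{1/n}(u_{K+1})\ge c$.
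\end{enumerate}
\end{lemma}

For $r>K$ put $t_{jk}=\sqrt n\,v_k(j)$ and $t_j=(t_{jk})_{K<k\le r}$. Then
\[
n\hat\psi_j^2=n\|x_j\|^2+\|t_j\|^2,\qquad \sum_j\hat\psi_j^2=r.
\]

\begin{lemma}[Anti-concentration of row norms]\label{lem:anti}
Let $r>K$. For all $\delta,\kappa>0$ there is $\varepsilon>0$ such that w.h.p.\ $\phi_{1/n}(u_{K+1})\ge\delta$ implies
\[
\max_{b\in\mathbb R}\ \#\big\{j\in\cN_2:\ \big|\|t_j\|^2-b\psi_j^2\big|\le\varepsilon\big\}\le\kappa n .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Case 1: $r<K$.}
Divide $\cN_2$ into two parts, each with at least $cn$ nodes of every community. On the rectangle formed by these parts, $P$ has $K$th singular value at least $cd$, while $\hat P$ has rank at most $r$. Thus $\cE\ge cd^2$.

\textbf{Case 2: $r=K$.}
Here $\hat\psi_j=\|x_j\|$, so $\|\hat\psi-\psi'\|=O_P(d^{-1/2})$. Align the labels as in Theorem~\ref{thm:cluster}(a), and let $E^*_{kl}$ be the sets $E_{kl}$ formed from the true labels. The two versions differ in $O_P(n^2/d^2)$ pairs. Put $N_{kl}=\sum_{E^*_{kl}}\psi_i'\psi_j'\asymp n$.

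Since $\sum_{i,j}|\hat\psi_i\hat\psi_j-\psi_i'\psi_j'|=O_P(n/\sqrt d)$, the denominator of $\hat B_{kl}$ is $N_{kl}+O_P(n/\sqrt d)$. The sum $\sum_{E_{kl}}(A_{ij}-P_{ij})$ is a combination of at most two bilinear forms of $A-\E A$ in indicator vectors. By \eqref{eq:LR}, the numerator is therefore $B'_{kl}N_{kl}+O_P(n\sqrt d)$. Hence $\|\hat B-B'\|=O_P(\sqrt d)$. The matrix $\hat\Psi$ with rows $\hat\psi_je_{\hat g_j}$ satisfies $\|\hat\Psi-\Psi\|_F=O_P(d^{-1/2})$. It follows that
\[
\cE\le\|\hat\Psi\hat B\hat\Psi^T-\Psi B'\Psi^T\|_F^2=O_P(d).
\]

For the lower bound, let $\mathcal C$ be the set of correctly labeled test nodes of community 1 with $\hat\psi_j\le2\psi_j'$. W.h.p.\ $|\mathcal C|\ge cn$. For $i\in\cN_2$ and $j\in\mathcal C$ we have $\hat P_{ij}/P_{ij}=b_i\hat\psi_j/\psi_j'$, where $b_i$ does not depend on $j$. If this ratio is within $\varepsilon/\sqrt d$ of one, then $b_i\ge1/3$, and $\hat\psi_j/\psi_j'$ lies in an interval of length $6\varepsilon/\sqrt d$ determined by $b_i$. For small $\varepsilon$, Lemma~\ref{lem:signal}(b) shows that in every row this happens for at most half of $\mathcal C$. So $\cE\ge cn^2\rho^2/d=cd$ w.h.p.

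\textbf{Case 3: $r>K$, with a spread singular vector.}
Fix $\delta>0$. We show that w.h.p.\ $\phi_{1/n}(u_{K+1})\ge\delta$ implies $\cE\ge cd^2$, for all labels at once. Together with Lemma~\ref{lem:spread}(b), this proves part (c).

At least $c_2n$ test nodes of community 1 share an estimated label, for a constant $c_2>0$. Take $\varepsilon$ from Lemma~\ref{lem:anti} with $\kappa=c_2/4$. Put $\Lambda=4r/c_2$ and $\beta=n/\sum_{i:g_i=1}\psi_i^2$. By Markov's inequality and Lemma~\ref{lem:signal}(a), w.h.p.\ these nodes include a set $\mathcal C$ of size at least $c_2n/2$ on which
\[
n\hat\psi_j^2\le\Lambda,\qquad \big|n\|x_j\|^2-\beta\psi_j^2\big|\le\varepsilon/2 .
\]
For $i\in\cN_2$ and $j\in\mathcal C$ we have $\hat P_{ij}/P_{ij}=b_i\sqrt n\hat\psi_j/\psi_j$, where $b_i$ does not depend on $j$. Suppose that this ratio is within $\varepsilon'=\min\{1/2,\varepsilon/(12\Lambda)\}$ of one. Then $|n\hat\psi_j^2-b_i^{-2}\psi_j^2|\le6\varepsilon'\Lambda$, and so
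\[
\big|\|t_j\|^2-(b_i^{-2}-\beta)\psi_j^2\big|\le\varepsilon .
\]
By Lemma~\ref{lem:anti}, this holds for at most $c_2n/4$ nodes $j$. Every test row thus has at least $c_2n/4-1$ off-diagonal entries with $|\hat P_{ij}-P_{ij}|\ge\varepsilon'P_{ij}$. This gives $\cE\ge cd^2$.

\textbf{Case 4: $r>K$, with a localized singular vector.}
We prove part (d). Since $s_n\le n$, replacing $s_n$ by $s=\min(s_n,n_2/r)$ changes only constants. We must show $\cE\ge c\rho^2sn$. If $\phi_\rho(v_{K+1}^{(2)})\ge c_1/2$, this follows from Lemma~\ref{lem:spread}(a) and Case~3. Otherwise, by Lemma~\ref{lem:mass}, the set $\Omega=\{j\in\cN_2:v_{K+1}(j)^2>\rho\}$ satisfies
\[
|\Omega|\le1/\rho,\qquad \sum_{j\in\Omega}\hat\psi_j^2\ge 3c_1^2/4 .
\]
Choose $l$ with $\sum_{j\in\Omega\cap C_l}\hat\psi_j^2\ge c$, and choose $k$ with $|C_k\cap\cN_2|\ge n_2/r$. We claim that either $\cE\ge c\rho^2sn$ or
\begin{equation}\label{eq:Blarge}
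\hat B_{lk}\ge c\rho\sqrt{sn}.
\end{equation}

Suppose first that $|C_l\cap\cN_2|\ge s/2$. On the off-diagonal pairs of $(C_l\cap\cN_2)\times(C_k\cap\cN_2)$, the Frobenius norm of $P$ is at least $c\rho\sqrt{sn}$, and that of $\hat P$ is at most $r\hat B_{lk}$. The claim follows from the triangle inequality.

Otherwise $l\ne k$ and $m=|C_l\cap\cN_1|\ge s/2$. By \eqref{eq:LR} and $s\rho\to\infty$, the numerator of $\hat B_{lk}$ is at least
\[
c\rho m|C_k|-C\sqrt{dm|C_k|}\ge c\rho m|C_k|/2 .
\]
The denominator is at most $r\sqrt{m|C_k|}$ by Cauchy--Schwarz. It is positive because only $O_P(n/d^2)=o_P(s)$ nodes have $\hat\psi_j<\psi_j'/2$. This proves \eqref{eq:Blarge}.

Now assume \eqref{eq:Blarge}, and sum over the off-diagonal pairs of $(\Omega\cap C_l)\times(C_k\cap\cN_2)$. At least $cn$ nodes of $C_k\cap\cN_2$ have $\hat\psi_j^2\ge c/n$, so $\sum\hat P_{ij}^2\ge c\hat B_{lk}^2\ge c\rho^2sn$. On the other hand, $\sum P_{ij}^2\le\rho^2n|\Omega|\le d=o(\rho^2sn)$. Hence $\cE\ge c\rho^2sn$. \qed

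\subsection{Proofs of Theorems~\ref{thm:cluster} and~\ref{thm:sbm}}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
We use the inequality $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|a\|$.

(a) Up to a rotation, the data points are $x_j/\|x_j\|$. By Lemma~\ref{lem:signal}(a) and Cauchy--Schwarz, the centers $e_1,\dots,e_K$ have objective $O_P(n/\sqrt d)=o_P(n)$. Also, all but $O_P(n/d^2)$ data points are within $1/10$ of their $e_{g_j}$. An approximate solution therefore w.h.p.\ has a center within $1/5$ of each $e_k$. This accounts for all $K$ centers, and all the points just mentioned are labeled correctly.

(b) Let $p_j=\hat U_{j\cdot}/\hat\psi_j$, and let $w_j$ be the distance from $p_j$ to its center. Suppose that a cluster $C_l$ has $s$ nodes. Moving its center to a data point $p$ costs each of its members at most $2$. Swap-stability thus gives
\[
\sum_{j\notin C_l}(w_j-\|p_j-p\|)_+\le2s .
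\]
The points outside $C_l$ with $\tau\le w_j<2\tau$ lie in $r$ balls of radius $2\tau$ in $\mathbb R^r$. They can be divided into a bounded number of groups of diameter at most $\tau/2$. Taking $p$ in a group shows that the group has at most $4s/\tau$ points. Summing over dyadic scales, we get
\begin{equation}\label{eq:swap}
\#\{j:w_j\ge\tau\}\le s+Cs/\tau\qquad(\tau>0).
\end{equation}

For suitable constants $\Lambda$ and $c_3$, w.h.p.\ at least $c_3n$ test nodes of community 1 satisfy $0<\hat\psi_j\le\Lambda\|x_j\|$. If two of them are within $\tau$ of the same center, their vectors $x_j/\|x_j\|$ differ by at most $4\Lambda\tau$. Take $\tau=\varepsilon/\sqrt d$ with $\varepsilon$ a small constant. By Lemma~\ref{lem:signal}(b), at most $c_3n/2$ of these nodes have $w_j<\tau$. Then \eqref{eq:swap} yields $s\ge cn/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
(a) Write $\eta=\eta_n$. The indicator vectors of the estimated and true communities differ by $O_P(\sqrt{\eta n})$ in norm. By \eqref{eq:LR}, the sums of $A_{ij}-P_{ij}$ over $E_{kl}$ and over $E^*_{kl}$ differ by $O_P(n\sqrt{d\eta})$. The second sum is $O_P(n\sqrt\rho)$. Only $O_P(\eta n^2)$ pairs of $E_{kl}$ have $P_{ij}\ne B_{kl}$. Hence
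\[
\hat B_{kl}-B_{kl}=O_P\big(\sqrt\rho/n+\sqrt{d\eta}/n+\rho\eta\big).
\]
Therefore $\cE\le2n^2\max_{k,l}(\hat B_{kl}-B_{kl})^2+O_P(n^2\rho^2\eta)=O_P(\rho+d^2\eta)$, and \eqref{eq:reduce} applies.

(b) Let $y_j=\psi_j-\bar\psi_{g_j}$ and $\Sigma=\sum_k\min_b\sum_{j\in\cN_2,\,g_j=k}(\psi_j-b)^2$. Under the random split, $\sum_{j\in\cN_2}y_j^2$ has mean $n_2\Delta_n$, and each $\sum_{j\in\cN_2,\,g_j=k}y_j$ has mean zero. All these sums have variance $O(n\Delta_n)$. Since $n\Delta_n\to\infty$, we get $\Sigma=(1+o_P(1))n_2\Delta_n$.

Deleting $m$ nodes lowers $\Sigma$ by at most $m$. In row $i$, delete $i$ and the mislabeled nodes, which number $1+O_P(n/d^2)=o_P(n\Delta_n)$. On the rest of each community, $\hat P_{ij}$ is constant in $j$, while $P_{ij}$ is $\psi_j$ times a factor of order $\rho$. Each test row thus contributes at least $c\rho^2n\Delta_n$ to $\cE$.

(c) Take $cn$ test nodes with the same true label and the same estimated label. In any row, those with $|\hat P_{ij}/P_{ij}-1|\le\varepsilon\le1/2$ have $\psi_j$ in an interval of length $C\varepsilon$. The limiting law has no atoms, so for small $\varepsilon$ and large $n$ they are at most half of these nodes. Hence $\cE\ge cd^2$.
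\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:signal} and~\ref{lem:mass}}\label{sec:signal}

Lemma~\ref{lem:signal} is a first-order expansion of a familiar kind; see \citet{AFWZ20} for entrywise versions.

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Weyl's inequalities give the bounds on $\sigma_K$ and $\sigma_{K+1}$, and also $\sigma_r\ge\sigma_{r+K}(W)$. W.h.p.
\[
cn\le\|W\|_F^2\le(r+K)\|W\|^2+n\sigma_{r+K}(W)^2,
\]
where the first inequality follows from Chebyshev's inequality. So $\sigma_r\ge c$.

Let $U_L=(u_1,\dots,u_K)$, $U_R=(v_1,\dots,v_K)$ and $\Gamma=\sqrt d\,\Theta(\Theta^T\Theta)^{-1}$. The matrix $\Gamma$ is deterministic, its singular values have order one, and its entries are $O(n^{-1/2})$. Put
\[
Z=Y^T\Gamma/\sqrt d=\Psi+W^T\Gamma/\sqrt d .
\]
We have $\|(I-U_LU_L^T)\Theta\|\le\sigma_{K+1}+\|W\|\le C$. Therefore
\[
\|(I-U_RU_R^T)Z\|\le\sigma_{K+1}\|(I-U_LU_L^T)\Gamma\|/\sqrt d\le C/d .
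\]
The entries of $\Psi^TW^T\Gamma$ have second moment $O(1/n)$, so $Z^TZ=I+O_P(1/d)$. If $O$ is the orthogonal polar factor of $U_R^TZ$, it follows that $\|U_RO-Z\|_F=O_P(1/d)$. In terms of rows,
\[
x_j=\psi_j'e_{g_j}+\xi_j+\xi_j',\qquad \xi_j=\Gamma^TW_{\cdot j}/\sqrt d,\qquad \sum_j\|\xi_j'\|^2=O_P(d^{-2}).
\]
The entries within a column of $W$ are independent, which gives $\E\|\xi_j\|^4\le C(nd)^{-2}$. Markov's inequality now proves (a).

For (b), put $\gamma_{jl}=\sqrt d\,\xi_{jl}/\psi_j'$. All but $o_P(n)$ nodes have $\sqrt n\|\xi_j\|\le d^{-1/3}$ and $\sqrt n\|\xi_j'\|\le d^{-2/3}$. For these nodes,
\[
\frac{\|x_j\|}{\psi_j'}=1+\frac{\gamma_{jg_j}}{\sqrt d}+O(d^{-2/3}),\qquad
\frac{x_{jl}}{\|x_j\|}=\frac{\gamma_{jl}}{\sqrt d}+O(d^{-2/3})\quad(l\ne g_j).
\]
For a test node, $\gamma_{jl}$ has variance of order one and is a sum of independent centered terms bounded by $C/\sqrt d$. By the Berry--Esseen theorem, it falls in an interval $J$ with probability at most $C|J|+C/\sqrt d$. These variables are independent across test nodes, so the uniform law of large numbers over intervals proves (b).
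\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $Q$ and $Q_2$ be the projections onto the orthogonal complements of the column spaces of $\Psi^{(1)}$ and $\Psi^{(2)}$. Put $\bar W=QW_1Q$ and $\omega=\|\bar W\|$. We first show that w.h.p.
\begin{equation}\label{eq:gap}
\sigma_{K+1}\ge\omega+c .
\end{equation}
Using only $W_1$, choose a unit vector $u_0=Qu_0$ with $\|\bar Wu_0\|=\omega$. Given $W_1$, the coordinates of $W_2^Tu_0$ are independent and centered. Their variances have order $1/n$ and their fourth moments are $O(1/(nd))$. So $\|W_2^Tu_0\|\ge c$ w.h.p., while $\E\|(I-Q_2)W_2^Tu_0\|^2\le K/n$. Thus $f_0=Q_2W_2^Tu_0$ has norm at least $c$ w.h.p.

Let $v_0$ be the unit vector proportional to $(\bar Wu_0,f_0)$. Then $u_0^TY=u_0^TW$ and $Yv_0=Wv_0$. In particular, $|u_0^Tu_k|$ and $|v_0^Tv_k|$ are at most $C/\sigma_k$ for $k\le K$. The singular value decomposition of $Y$ gives
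\[
(\omega^2+\|f_0\|^2)^{1/2}=u_0^TYv_0\le\sigma_{K+1}+C/\sqrt d .
\]
Since $\omega\le C$, this proves \eqref{eq:gap}.

For $K<k\le r$, the triple $(\sigma,u,v)=(\sigma_k,u_k,v_k)$ satisfies
\begin{equation}\label{eq:svd}
\sigma v=W^Tu+\Psi\alpha,\qquad \sigma u=Wv+f,\qquad \alpha=\Theta^Tu,\quad f=\Theta\Psi^Tv .
\end{equation}
These equations force $\|\alpha\|,\|f\|\le C$. Consequently $\|(I-Q)u\|$ and $\|\Psi^Tv\|$ are $O(d^{-1/2})$.

Take $k=K+1$ and let $f'=(I-Q)v^{(1)}$. Applying $Q$ in \eqref{eq:svd} gives
\[
\sigma Qv^{(1)}=\bar Wu+O(d^{-1/2}),\qquad
\sigma u=\bar Wv^{(1)}+Q(W_1f'+W_2v^{(2)})+O(d^{-1/2}).
\]
Substitute the first equation into the second and use \eqref{eq:gap} to invert:
\begin{equation}\label{eq:solve}
u=\sigma(\sigma^2-\bar W^2)^{-1}Q\big(W_1f'+W_2v^{(2)}\big)+O(d^{-1/2}).
\end{equation}
Finally, $\|f'\|\le C\|\Psi^{(1)T}v^{(1)}\|\le C(d^{-1/2}+\|v^{(2)}\|)$. So \eqref{eq:solve} implies $1\le C\|v^{(2)}\|+O(d^{-1/2})$.
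\end{proof}

\subsection{Proof of Lemma~\ref{lem:spread}}

We adapt the net argument for compressible vectors from the study of smallest singular values \citep{RV08,BR17}. It needs the following small-ball bound.

\begin{lemma}\label{lem:ball}
Let $a_i$ be independent Bernoulli variables with variances at least $c\rho$. For any vectors $b_0,b_1,\dots,b_m$ and any $\tau>0$,
\[
\E\min\Big(\Big\|b_0+\sum_{i\ge1}a_ib_i\Big\|^2,\tau\Big)\ge c'\min\Big(\tau,\ \rho\sum_{i\ge1}\min(\|b_i\|^2,\tau)\Big),
\]
where $c'>0$ depends only on $c$.
\end{lemma}

\begin{proof}
Subtracting an independent copy shows that the left side is at least $\frac14\E\min(\|\sum_i\epsilon_i\beta_ib_i\|^2,\tau)$. Here the $\epsilon_i$ are random signs, the $\beta_i$ are Bernoulli with means at least $2c\rho$, and all are independent. Given $\beta$, the squared norm has mean $\Sigma=\sum_i\beta_i\|b_i\|^2$ and second moment at most $3\Sigma^2$. By the Paley--Zygmund inequality, it is at least $\Sigma/2$ with probability at least $1/12$. It remains to note that
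\[
\E\min(\Sigma,\tau)\ge\tau\big(1-\E e^{-\Sigma/\tau}\big)\ge\tau\Big(1-\exp\Big\{-c\rho\sum_i\min(\|b_i\|^2/\tau,1)\Big\}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:net}
Let $X$ be $W_2$ or $W_2^T$. Let $\theta$ range over a subset of a ball of bounded radius and dimension. Let $F(x,x',\theta)$ and $G(x,x',\theta)$ be $C$-Lipschitz for $\|x\|\le1$ and $\|x'\|\le C$, where $\|X\|\le C$ w.h.p. The two maps and the range of $\theta$ may depend on $W_1$. Let $\tau\in[1/n,1]$ be deterministic, and put $\tau'=\tau d/\log(en\tau)$.

For each $\gamma\in(0,1]$ there is $\delta>0$, not depending on $n$ or $\tau$, such that w.h.p.\ the following holds for all $\|x\|\le1$, $y$ and $\theta$. If
\[
\|y-F(x,X^Tx,\theta)\|+\|Xy-G(x,X^Tx,\theta)\|\le\delta
\quad\text{and}\quad \phi_{\tau'}(y)\ge\gamma,
\]
then $\phi_\tau(x)\ge\delta$.
\end{lemma}

\begin{proof}
Put $N=d/\tau'=\log(en\tau)/\tau$. Then $N\ge\log n$ and $\tau'\ge\rho$.

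If $\phi_\tau(x)<\delta$, then $J=\{i:x_i^2>\tau\}$ has at most $\delta^2/\tau\le\delta^2n$ elements, and $x$ is within $\delta$ of its restriction to $J$. For each set $J$ of at most $\delta^2/\tau$ rows, take a $\delta$-net of the unit ball of $\mathbb R^J$. Take also a $\delta$-net of the range of $\theta$. The logarithm of the number of resulting triples $(J,\tilde x,\tilde\theta)$ is at most
\begin{equation}\label{eq:entropy}
\frac{\delta^2}{\tau}\log\frac{3en\tau}{\delta^3}+C\log\frac C\delta
\le\delta^2\Big(1+\log\frac3{\delta^3}\Big)N+C\log\frac C\delta .
\end{equation}
Let $\tilde y$ and $\tilde b$ be the values of $F$ and $G$ at $(\tilde x,X^T\tilde x,\tilde\theta)$. If $\|X\|\le C$ and $\delta$ is small, a counterexample to the lemma gives a triple with
\[
\phi_{\tau'}(\tilde y)\ge\gamma/2,\qquad \|X\tilde y-\tilde b\|\le C\delta .
\]

Fix a triple, and condition on $W_1$ and on the rows of $X$ in $J$. This determines $\tilde y$ and $\tilde b$. Suppose that $\phi_{\tau'}(\tilde y)\ge\gamma/2$. The variables $\min\{(X\tilde y-\tilde b)_i^2,1/N\}$, $i\notin J$, are independent, and there are at least $cn$ of them. By Lemma~\ref{lem:ball} at level $\tau'$, each has mean at least $c\rho\gamma^2/d=c\gamma^2/n$. Chernoff's bound gives
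\[
\PP\big(\|X\tilde y-\tilde b\|^2\le c\gamma^2\big)\le e^{-c\gamma^2N}.
\]
For $\delta$ small enough, a union bound using \eqref{eq:entropy} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
With $X=W_2$, $x=u_k$ and $y=v_k^{(2)}$, the equations \eqref{eq:svd} read
\[
y=(X^Tx+\Psi^{(2)}\alpha)/\sigma,\qquad Xy=\sigma x-f-W_1(W_1x+\Psi^{(1)}\alpha)/\sigma .
\]
Here $\sigma\in[c,C]$, and $\alpha$ and $f$ are bounded vectors in fixed $K$-dimensional spaces. Lemma~\ref{lem:net} with $\theta=(\sigma,\alpha,f)$ shows that w.h.p.
\begin{equation}\label{eq:vu}
\phi_{\tau'}(v_k^{(2)})\ge\gamma\ \Longrightarrow\ \phi_\tau(u_k)\ge\delta .
\end{equation}
For $\tau=1/n$ we have $\tau'=\rho$, which proves (a).

Next take $X=W_2^T$, $x=v_{K+1}^{(2)}$ and $y=u_{K+1}$. Use \eqref{eq:solve} for $F$ and the identity $Xy=\sigma x-\Psi^{(2)}\alpha$ for $G$, with $\theta=(\sigma,\alpha,f')$ and $\sigma\in[\omega+c,C]$. Lemma~\ref{lem:net} shows that w.h.p.
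\begin{equation}\label{eq:uv}
\phi_{\tau'}(u_{K+1})\ge\gamma\ \Longrightarrow\ \phi_\tau(v^{(2)}_{K+1})\ge\delta .
\end{equation}
Let $d\ge n^\epsilon$ and $\tau_l=\max(d^{-l/2},1/n)$. Then $\tau_{l+1}'\ge\tau_l$ for large $n$. By Lemma~\ref{lem:mass}, $\phi_{\tau_0}$ is bounded below at both $u_{K+1}$ and $v_{K+1}^{(2)}$. The implications \eqref{eq:vu} and \eqref{eq:uv} carry this property from $\tau_l$ to $\tau_{l+1}$, with a smaller constant. After $\lceil2/\epsilon\rceil$ steps we reach $\tau_l=1/n$, which proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anti}}\label{sec:anti}

Removing a column in order to study one coordinate of an eigenvector is a standard device; see \citet{ESY09}. We remove $T$ columns at once and choose $T$ by a pigeonhole argument, which takes the place of an eigenvalue gap estimate.

Order the test nodes as $j_1,j_2,\dots$ uniformly at random, independently of everything else. For $T\le\sqrt n$ let
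\[
S_T=\{j_1,\dots,j_T\},\qquad M_T=\sum_{j\notin S_T}Y_{\cdot j}Y_{\cdot j}^{\top},\qquad h_T=\sum_{j\in S_T}\hat\psi_j^2=O_P(T/n).
\]
In this subsection $\top$ denotes transposition. Let $\mathcal F_T$ be generated by the ordering and the columns outside $S_T$. Write
\[
\sqrt n\,Y_{\cdot j}=z_j+m_j,\qquad z_j=\sqrt n\,W_{\cdot j},\qquad m_j=\sqrt n\,\psi_j'\Theta e_{g_j}.
\]
Given $\mathcal F_T$, all coordinates of the $z_j$, $j\in S_T$, are independent and centered. They have variances in $[c,1]$ and are bounded by $\rho^{-1/2}$. Hence, for a symmetric $\mathcal F_T$-measurable matrix $E$, the conditional mean of $|z_j^\top Ez_j|$ is at most the trace norm of $E$.

We need two more facts. If $l\le r$ and $u$ is in the span of $u_1,\dots,u_l$, then the coordinates in $S_T$ carry at most a fraction $h_T$ of $\|Y^\top u\|^2$. By the min-max principle, the ordered eigenvalues of $M_T$ satisfy
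\begin{equation}\label{eq:shift}
(1-h_T)\sigma_l^2\le\lambda_l(M_T)\le\sigma_l^2\qquad(l\le r).
\end{equation}
Next, let $\Pi$ project onto eigenvectors of $M_T$ whose indices exceed $K$. On the columns outside $S_T$, the matrix $\Pi\Theta\Psi^\top=\Pi(Y-W)$ has norm at most $\sigma_{K+1}+\|W\|$. Each community keeps at least $cn$ of these columns, so w.h.p.
\begin{equation}\label{eq:mean}
\max_j\|\Pi m_j\|\le C .
\end{equation}

Below, $k$ ranges over $K<k\le r$, and $E_+$ is the positive part of a symmetric matrix $E$.

\textbf{Step 1: a resolvent bound.}
Let $z=z_{j_1}$, $m=m_{j_1}$ and $\nu_l=\lambda_l(M_1)$. Define
\[
D^\circ=n(\nu_k-M_1)_+,\qquad G_k(\eta)=z^\top(D^\circ+\eta)^{-1}z .
\]
We claim that
\begin{equation}\label{eq:G}
G_k(\eta_n)\le1+o_P(1)\quad\text{for every sequence }\eta_n\to\infty .
\end{equation}
Let $\Pi$ project onto the orthogonal complement of the first $k-1$ eigenvectors of $M_1$, and let $p=\Pi p$ be a unit vector. Compress $YY^\top$ to the span of $p$ and those eigenvectors. The result is a nonnegative diagonal matrix plus a positive semidefinite matrix of rank at most one. Its determinant is at least
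\[
\nu_1\cdots\nu_{k-1}\big\{p^\top M_1p+((z+m)^\top p)^2/n\big\}.
\]
By interlacing and \eqref{eq:shift}, it is at most $\sigma_1^2\cdots\sigma_k^2\le(1-h_1)^{-k}\nu_1\cdots\nu_k$. Hence
\[
((z+m)^\top p)^2\le p^\top D^\circ p+n\nu_k\{(1-h_1)^{-k}-1\}.
\]
The last term is $O_P(1)$, so it is at most $\eta_n$ w.h.p. Since $p$ is arbitrary, $\|(D^\circ+\eta_n)^{-1/2}\Pi(z+m)\|\le1$ w.h.p. Now \eqref{eq:G} follows from \eqref{eq:mean} and $\|(I-\Pi)z\|=O_P(1)$.

\textbf{Step 2: the choice of $T$.}
Let $T_l=\lceil\log n\rceil^{3^l}$ for $0\le l\le L_n$, where $L_n\to\infty$ and $T_{L_n}\le\sqrt n$. The differences $\min\{G_k(T_l),2\}-\min\{G_k(T_{l+1}),2\}$ are nonnegative, and their sum over $k$ and $l<L_n$ is at most $2r$. For some deterministic $l$, their sum over $k$ therefore has mean at most $2r/L_n$. Put $T=T_l$ and $S=S_T$. By \eqref{eq:G},
\begin{equation}\label{eq:flat}
G_k(T)-G_k(T^3)=o_P(1)\quad\text{for all }k .
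\end{equation}

Let $\mu_k=\lambda_k(M_T)$, and define the $\mathcal F_T$-measurable matrices
\[
D_k=n(\mu_k-M_T)_+,\qquad R_k=(D_k+T^3)^{-1},\qquad H_k=(D_k+T)^{-1}-R_k .
\]
Put $q_{jk}=z_j^\top R_kz_j$. We claim that for $j=j_1$,
\begin{equation}\label{eq:qH}
q_{jk}\le1+o_P(1),\qquad z_j^\top H_kz_j=o_P(1).
\end{equation}

To prove this, let $D'=n(\nu_k-M_T)_+$ and $N=n(M_1-\nu_k)_+$. Both are $\mathcal F_1$-measurable, $N$ has rank less than $k$, and $D'+N\succeq D^\circ$. Thus
\[
(D'+T)^{-1}\preceq(D^\circ+T)^{-1}+\big\{(D'+T)^{-1}-(D'+N+T)^{-1}\big\},
\]
where the term in braces has trace norm at most $k/T$. Also, $D'-D^\circ$ has rank at most $T+2k$. So $(D'+T^3)^{-1}-(D^\circ+T^3)^{-1}$ has trace norm at most $(T+2k)/T^3$. Consequently
\[
z^\top(D'+T)^{-1}z\le G_k(T)+o_P(1),\qquad z^\top(D'+T^3)^{-1}z=G_k(T^3)+o_P(1).
\]
By \eqref{eq:G} and \eqref{eq:flat}, the claim holds with $D'$ in place of $D_k$. These two matrices commute, and $D_k\preceq D'\preceq D_k+\lambda'$, where $\lambda'=n(\nu_k-\mu_k)=O_P(T)$ by \eqref{eq:shift}. Passing from $D'$ to $D_k$ multiplies the two quadratic forms in \eqref{eq:qH} by at most $1+\lambda'/T^3$ and $(1+\lambda'/T)^2$, respectively. This proves \eqref{eq:qH}.

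Choose $\ell=\ell_n\to\infty$ so slowly that $\ell^4/d\to0$, $\ell^2/T^3\to0$ and $\ell^2z^\top H_kz=o_P(1)$ for all $k$. Then w.h.p.
\begin{equation}\label{eq:diag}
\sum_i\min\{(R_k)_{ii},\rho\}\le\ell\quad\text{for all }k .
\end{equation}
Indeed, on the event that \eqref{eq:diag} fails for $k$, Lemma~\ref{lem:ball} with $b_i=\rho^{-1/2}R_k^{1/2}e_i$ gives $\E[\min(q_{j_1k}/\ell,1)\mid\mathcal F_T]\ge c$. The unconditional mean tends to zero by \eqref{eq:qH}.

\textbf{Step 3: a representation of the coordinates.}
Fix $k$ and put $u=u_k/\sigma_k$, so that $t_{jk}=(z_j+m_j)^\top u$. The eigenvector equation is
\[
n(\sigma_k^2-M_T)u=\sum_{j\in S}t_{jk}(z_j+m_j).
\]
Let $\Pi$ now project onto the eigenvectors of $M_T$ with index at least $k$. Let $\lambda=n(\sigma_k^2-\mu_k)$, which is $O_P(T)$ by \eqref{eq:shift}. Applying $\Pi$ gives
\begin{equation}\label{eq:Du}
D_ku=\sum_{j\in S}t_{jk}z_j-w,\qquad
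w=\lambda\Pi u-\sum_{j\in S}t_{jk}\Pi m_j+\sum_{j\in S}t_{jk}(I-\Pi)z_j .
\end{equation}
Both $\sum_{j\in S}t_{jk}^2\le nh_T$ and $\sum_{j\in S}\|(I-\Pi)z_j\|^2$ are $O_P(T)$. Cauchy--Schwarz and \eqref{eq:mean} then give $\|w\|=O_P(T)$. By \eqref{eq:svd}, $\alpha_k=\Theta^\top u$ is bounded, and so is $m_j^\top u=\sqrt n\,\psi_j'\alpha_k(g_j)$. Therefore
\[
u^\top D_ku=\sum_{j\in S}t_{jk}(t_{jk}-m_j^\top u)-u^\top w=O_P(T).
\]

Put $a_k=T^3R_ku$, so that $u=a_k+R_kD_ku$. Diagonalizing $D_k$ shows that
\begin{equation}\label{eq:a}
\|u-a_k\|^2\le\frac{u^\top D_ku}{T^3}=o_P(1),\qquad
a_k^\top H_k^{-1}a_k\le2u^\top(D_k+T)u=O_P(T).
\end{equation}
Define
\begin{equation}\label{eq:y}
y_{jk}=z_j^\top a_k+\sqrt n\,\psi_j'\alpha_k(g_j).
\end{equation}
For $j=j_1$, equation \eqref{eq:Du} yields
\[
t_{jk}=y_{jk}+q_{jk}t_{jk}+\sum_{i\in S,\,i\ne j}t_{ik}z_i^\top R_kz_j-w^\top R_kz_j .
\]
Here $\|R_kz_j\|^2\le q_{jk}/T^3=O_P(T^{-3})$. By independence, $\sum_{i\in S,\,i\ne j}(z_i^\top R_kz_j)^2=O_P(T^{-2})$. By Cauchy--Schwarz, the last two terms of the display are $O_P(T^{-1/2})$. Hence
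\begin{equation}\label{eq:cavity}
(1-q_{jk})t_{jk}=y_{jk}+o_P(1).
\end{equation}
The order within $S$ is uniformly random. So \eqref{eq:qH} and \eqref{eq:cavity}, with a deterministic $o(1)$ error, and the bound $z_j^\top H_kz_j\le\ell^{-2}$ hold for all but $o_P(T)$ nodes $j\in S$.

\textbf{Step 4: anti-concentration of the representation.}
Fix an index $k_0$ and constants $\delta,\varepsilon,\Lambda>0$. Fix bounded Lipschitz functions $f_k$ on $[0,\infty)$ with $f_{k_0}\ge1$. We claim that w.h.p.\ $\phi_{1/n}(u_{k_0})\ge\delta$ implies
\begin{equation}\label{eq:claim}
\max_{|b|\le\Lambda}\ \#\Big\{j\in S:\Big|\sum_kf_k(q_{jk})^2y_{jk}^2-b\psi_j^2\Big|\le\varepsilon\Big\}\le C_*\frac{\sqrt\varepsilon}{\delta}\,T,
\end{equation}
where $C_*$ does not depend on $\delta,\varepsilon,\Lambda$ or the $f_k$.

Condition on $\mathcal F_T$, assuming \eqref{eq:diag}. Let $\mathcal A$ be the set of all $\theta=((a_k,\alpha_k)_k,b)$ with
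\[
\|a_k\|,\|\alpha_k\|\le C,\qquad a_k^\top H_k^{-1}a_k\le\ell T,\qquad \phi_{1/n}(a_{k_0})\ge c\delta,\qquad |b|\le\Lambda .
\]
By \eqref{eq:a}, w.h.p.\ $\phi_{1/n}(u_{k_0})\ge\delta$ implies that the vectors of Step~3 meet these constraints. For any $\theta\in\mathcal A$, define $y_{jk}$ by \eqref{eq:y}. Let $\chi$ equal one on $[-\varepsilon,\varepsilon]$, vanish outside $[-2\varepsilon,2\varepsilon]$, and be linear in between. Let $\mathbf 1_j$ indicate that $q_{jk}\le2$ and $z_j^\top H_kz_j\le\ell^{-2}$ for all $k$. Put
\[
X_j(\theta)=\mathbf 1_j\,\chi\Big(\sum_kf_k(q_{jk})^2y_{jk}^2-b\psi_j^2\Big).
\]
These processes are independent over $j\in S$, and only $o_P(T)$ nodes have $\mathbf 1_j=0$. It suffices to bound $\sup_\theta\sum_jX_j(\theta)$.

\emph{The means.} Fix $\theta$ and $j$. All estimates in this paragraph and the next two are uniform in both. Let
\[
\mathcal I=\{i:\ (R_k)_{ii}\le\ell^2/n\ \text{ and }\ a_k(i)^2\le\ell^2/n\ \text{ for all }k\}.
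\]
By \eqref{eq:diag} and $\ell^2\le d$, this set omits $O(n/\ell)$ indices. Hence $\sum_{i\in\mathcal I}a_{k_0}(i)^2\ge c\delta^2$ for large $n$. Write $z_j=z'+z''$, where $z''$ is the part of $z_j$ on $\mathcal I$.

The form $z''^\top R_kz''$ has mean at most $\ell^2$ and variance at most $2\ell^2/T^3+\ell^4/d=o(1)$. Apart from an event of probability $o(1)$, the bound $q_{jk}\le2$ therefore forces $z'^\top R_kz'\le3\ell^2$. Given such a $z'$, the cross term $z'^\top R_kz''$ is centered and has variance at most $3\ell^2/T^3=o(1)$. So on $\{q_{jk}\le2\}$ we have $q_{jk}=\bar q_k+o_P(1)$, where
\[
\bar q_k=z'^\top R_kz'+\E\,z''^\top R_kz''
\]
depends only on $z'$. Since $\E y_{jk}^2\le C$, replacing $q_{jk}$ by $\bar q_k$ inside $\chi$ changes $\E X_j(\theta)$ by $o(1)$. After this replacement we drop $\mathbf 1_j$ and condition on $z'$.

The vector $(z''^\top a_k)_k$ has bounded covariance and is a sum of independent centered terms of size $O(\ell/\sqrt d)$. By Lindeberg's theorem, it can be replaced by a Gaussian vector with the same covariance, at a cost $o(1)$. Coordinate $k_0$ has variance at least $c\delta^2$. Regress the other coordinates on it, and condition on the residuals. The argument of $\chi$ is then a quadratic polynomial in a standard normal variable, with leading coefficient at least $c\delta^2$. Such a polynomial lies in $[-2\varepsilon,2\varepsilon]$ on a set of Lebesgue measure at most $C\sqrt\varepsilon/\delta$. Thus
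\[
\E X_j(\theta)\le C\sqrt\varepsilon/\delta+o(1).
\]

\emph{The fluctuations.} We use the vector contraction inequality of \citet{Maurer16}. It states that if real functions $X_j$ and vector functions $\Phi_j$ on a countable set satisfy $|X_j(\theta)-X_j(\theta')|\le\|\Phi_j(\theta)-\Phi_j(\theta')\|$, then for independent random signs,
\[
\E\sup_\theta\sum_j\epsilon_jX_j(\theta)\le\sqrt2\,\E\sup_\theta\sum_{j,i}\epsilon_{ji}\Phi_j(\theta)_i .
\]
By continuity it extends to $\mathcal A$. Given $z_j$, our $X_j(\theta)$ is a Lipschitz function of $((\mathbf 1_jz_j^\top a_k,\alpha_k)_k,b)$, with a constant that does not depend on $n$. Symmetrization, contraction and the constraint on $a_k^\top H_k^{-1}a_k$ give
\begin{align*}
\E\sup_\theta\sum_j\{X_j(\theta)-\E X_j(\theta)\}
&\le C'\sum_k\sqrt{\ell T}\,\Big(\E\sum_j\mathbf 1_jz_j^\top H_kz_j\Big)^{1/2}+C'\sqrt T\\
&\le C'rT/\sqrt\ell+C'\sqrt T=o(T).
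\end{align*}
The supremum has variance at most $T$ by the Efron--Stein inequality. With the bound on the means, this proves \eqref{eq:claim}.

\textbf{Step 5: conclusion.}
A subset of $\cN_2$ that does not depend on the ordering makes up the same fraction of $S$ as of $\cN_2$, up to $o_P(1)$. We call this the sampling property.

Given $\delta$ and $\kappa$, put $\kappa'=\kappa/(2r+4)$, and choose constants in the following order.
\begin{enumerate}
\item Choose $\Lambda$ so that at most $\kappa'n_2$ test nodes have $\|t_j\|^2>\Lambda$. This is possible because $\sum_j\|t_j\|^2\le rn$.
\item Choose $\varepsilon\le1$ with $C_*\sqrt{3\varepsilon}/\delta\le\kappa'$.
\item Choose $\delta_1$ so that w.h.p., if at least $\kappa'n_2$ test nodes have $t_{jk}^2>\varepsilon/r$, then $\phi_{1/n}(u_k)\ge\delta_1$. This is possible by Lemma~\ref{lem:spread}(a), since in that case $\phi_\rho(v_k^{(2)})^2\ge\kappa'n_2\varepsilon/(rn)$.
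\item Choose $\zeta\in(0,1)$ with $C_*\zeta\sqrt{2\Lambda}/\delta_1\le\kappa'$.
\end{enumerate}

Call $j\in S$ typical if $\|t_j\|^2\le\Lambda$ and, for all $k$, $q_{jk}\le1+\zeta$ and \eqref{eq:cavity} holds with the deterministic $o(1)$ error. W.h.p.\ at most $2\kappa'T$ nodes are not typical. Let
\[
\mathcal B_k=\{j\in S:\ t_{jk}^2>\varepsilon/r,\ \ y_{jk}^2\le2\zeta^2\Lambda\}.
\]
Then $|\mathcal B_k|\le2\kappa'T$ w.h.p. If fewer than $\kappa'n_2$ test nodes have $t_{jk}^2>\varepsilon/r$, this is the sampling property. Otherwise $\phi_{1/n}(u_k)\ge\delta_1$, and it follows from \eqref{eq:claim} with $k_0=k$, $b=0$, $f_k=1$ and the other functions equal to zero.

Put $f(q)=1/\max(1-q,\zeta)$, which is at least one for $q\ge0$. Let $j\notin\bigcup_k\mathcal B_k$ be typical. If $1-q_{jk}\ge\zeta$, then $f(q_{jk})y_{jk}=t_{jk}+o(1)$. Otherwise $|1-q_{jk}|\le\zeta$, so $|y_{jk}|\le\zeta|t_{jk}|+o(1)$. In that case $j\notin\mathcal B_k$ forces $t_{jk}^2\le\varepsilon/r$, and also $f(q_{jk})^2y_{jk}^2\le\varepsilon/r+o(1)$. Summing over $k$, we find for large $n$ that
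\[
\Big|\sum_kf(q_{jk})^2y_{jk}^2-\|t_j\|^2\Big|\le2\varepsilon .
\]

Finally, let $b^*$ attain the maximum in the lemma, and let $\mathcal G$ be the corresponding set of test nodes. Neither depends on the ordering. If $\mathcal G$ contains a typical node, then $|b^*|\le(\Lambda+1)/\psi_0^2$. Apply \eqref{eq:claim} with this range of $b$, with $k_0=K+1$, with $f_k=f$ for all $k$, and with $3\varepsilon$ in place of $\varepsilon$. It shows that $\mathcal G$ has at most $\kappa'T$ typical nodes outside $\bigcup_k\mathcal B_k$. Hence $|\mathcal G\cap S|\le(2r+3)\kappa'T$. The sampling property gives $|\mathcal G|\le\kappa n_2$ w.h.p.\ on the event $\phi_{1/n}(u_{K+1})\ge\delta$. \qed

\end{document}
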